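\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\GG{\mathbb{G}}
\def\cL{\mathcal{L}}\def\cR{\mathcal{R}}\def\cH{\mathcal{H}}
\def\cW{\mathcal{W}}\def\cA{\mathcal{A}}\def\cY{\mathcal{Y}}
\def\bQ{\mathbf{Q}}\def\bz{\mathbf{z}}\def\br{\mathbf{r}}\def\blam{\bm{\lambda}}
\def\Cs{\mathsf{C}_0}\def\Ca{\mathsf{C}_1}
\def\poly{\mathrm{poly}}

\begin{document}
\title{Memory Lower Bounds for Wireless Scheduling with Switching Costs: When Queues Cannot Replace Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-Weight scheduling minimizes energy without remembering anything about the channel. When base stations (BSs) can sleep and switching them is costly, the known near-optimal policies learn the channel statistics explicitly. We show that, in the worst case, queues cannot do this work. For any $\delta>0$ we construct networks with $M$ BSs and at most $2M$ queues on which a fraction $\delta$ of the always-on energy suffices. Yet every policy that does not know the channel law, and keeps only $O(M)$ integer virtual queues with polynomially bounded steps and $o(M^2)$ further bits, has mean backlog $2^{\Omega(M)}$ or spends a fraction $1-\delta$ of the always-on energy under some law. For $N$ queues and constant accuracy, $\Theta(MN)$ bits is the exact worst-case order of memory needed for polynomial backlog. If the channel law changes from time to time, the energy bound holds however large the finite mean backlog is, and on suitable networks no polynomial memory removes it. Storing polynomially many channel samples does remove it, provided the changes are polynomially far apart. Switching costs alone cause such a gap: when the channel is seen before activation, simply ignoring them has the best worst-case energy ratio attainable with small memory and polynomial backlog. The bounds are unconditional and use specially correlated channels. Versions hold for conflict graphs at loads polynomially close to capacity.
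\end{abstract}

\section{Introduction}
A dense cellular network can save much of its energy by putting base stations (BSs) to sleep. Krishnasamy, Akhil, Arapostathis, Sundaresan and Shakkottai \cite{KAASS} formulated this as a queueing control problem with two costs.

\noindent{\bf (i) Activation cost.} Each awake BS pays $\Ca$ per slot.

\noindent{\bf (ii) Switching cost.} Each transition to sleep costs $\Cs$.

\noindent The active set is chosen before the channel is seen, and rates are chosen afterwards. The aim is to keep the queues stable at the least cost.

The usual tool for such problems is Max-Weight, supplemented by penalties and virtual queues \cite{TE,Neely06}. It needs no model of the channel, because the queue lengths adjust until they carry all the information that is required. It was observed in \cite{KAASS} that the Lyapunov argument for this approach fails in the presence of switching costs. The policy proposed there estimates the channel law and solves a linear program for the activation frequencies.

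That observation concerns a method of proof. It leaves open whether a better designed queue-based rule would make the estimation unnecessary. We prove that no such rule works for all networks.

\subsection*{Main Contributions}
We measure a policy by the state that it carries from one slot to the next, and put no limit on its computation. There are $M$ BSs and $N$ queues. All lower bounds are for the worst case over networks and channel laws.
\begin{enumerate}
\item {\bf Queue-based policies need exponential backlog.} Suppose that a policy keeps $O(N)$ integer virtual queues with polynomially bounded steps and $o(MN)$ other bits. Under some fixed i.i.d.\ channel law, it either has steady-state backlog $2^{\Omega(M)}$ or saves almost no energy (Theorem~\ref{thm:static}). For constant accuracy and $N\le 2^{O(M)}$, a memory of $O(MN)$ bits gives near-optimal cost with polynomial backlog (Theorem~\ref{thm:upper}(a)).

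\item {\bf Under regime changes, storage on the scale of a channel state is needed.} If the law is redrawn periodically, even at exponentially long intervals, then no finite mean backlog compensates for a lack of memory (Theorem~\ref{thm:regime}). With $|\cH|$ channel states, the worst-case requirement lies between $(\log|\cH|)^{1-\delta}/\poly(M)$ and $\poly(M,N)\log|\cH|$ bits, as long as $\log|\cH|\le 2^{cM}$ for a small $c=c(\delta)$. The upper bound comes from a policy that stores samples (Theorem~\ref{thm:upper}(b)).

\item {\bf Switching costs are by themselves an obstruction.} If the channel is seen before activation, Max-Weight with the switching costs ignored comes within a factor $1+\Cs/\Ca$ of the optimal cost, up to an arbitrarily small additive term. No policy of the kind in item 1 guarantees a smaller factor with polynomial backlog.

\item {\bf A bound for Markov chains that already know something.} In steady state a policy has had unlimited time to learn. We show that a chain with $2^S$ states, driven by noiseless parity samples, recovers only $O(S/n)$ out of many hidden keys in $2^{O(n)}$ steps (with a small constant in the exponent), whatever its initial state knows. Here $n$ is a hardness parameter of the keys (Lemma~\ref{lem:chain}).
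\end{enumerate}
The constructions use the abstract rate sets of \cite{KAASS}. Theorem~\ref{thm:graph} transfers them to pairwise interference at loads $1-1/\poly(M)$. Under regime changes, one fixed conflict graph with ON/OFF fading already forces $\Omega(M^2)$ bits.

\subsection*{Related Work}
Two-stage Max-Weight rules use either known channel statistics \cite{GCS} or averages over stored samples \cite{NRL}. Hysteresis handles reconfiguration costs when the service rate of each configuration is known \cite{WLTJ}. Work on learning in queues, such as \cite{YSY,FLW}, studies the effect of having few samples, and \cite{Neely14} bounds the convergence time of energy-aware scheduling. Our lower bounds have a different source: samples are plentiful, but cannot be kept.

The closest impossibility results in queueing are those of Shah, Tse and Tsitsiklis \cite{STT}, who rule out low delay for polynomial-time schedulers under complexity assumptions, and of Gamarnik, Tsitsiklis and Zubeldia \cite{GTZ}, who trade memory against messages in load balancing. We know of no earlier memory lower bound for energy-optimal scheduling.

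Our hard channels come from memory-bounded learning of parities \cite{SVW,Raz,GRT,DS}. Raz's theorem \cite{Raz} is used directly in Theorem~\ref{thm:graph}(b). These results, and direct-sum bounds such as \cite{BBS}, concern a learner that starts in ignorance, so they do not address steady state. Lemma~\ref{lem:chain} combines the use of hypercontractivity against bounded storage \cite{GKKRW} with encoding arguments of the kind used against preprocessing in cryptography \cite{DTT}.

\paragraph*{Notation} We write $[l]=\{1,\dots,l\}$. Logarithms are to base two, and $\poly(\cdot)$ denotes a polynomial bound.

\section{System Model}
\subsection{Arrival and Channel Model}
Each of $N$ links belongs to one of $M$ BSs and has its own queue. The arrival vectors $\mathbf A(t)\in\{0,\dots,R\}^N$ are i.i.d.\ with mean $\blam$. The channel states $H(t)$ are i.i.d.\ with law $\mu$ on a finite set $\cH$, and are independent of the arrivals. In state $h$, the feasible rate vectors form a set $\cR(h)\subseteq\{0,\dots,R\}^N$, which is closed under silencing any BS. For $J\subseteq[M]$, let $\cR(J,h)$ consist of those vectors that use only BSs in $J$.

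\subsection{Resource Allocation}
In slot $t$ the policy selects an active set $J(t)$ and a vector $\br(t)\in\cR(J(t),H(t))$. With $\Ca>0$ and $\Cs\ge0$, the queues and the cost are
\[
\bQ(t+1)=(\bQ(t)+\mathbf A(t)-\br(t))^+,\qquad
C(t)=\Cs|J(t-1)\setminus J(t)|+\Ca|J(t)|.
\]
In the \emph{hidden} model, which is that of \cite{KAASS}, $J(t)$ is selected before $H(t)$ is seen. In the \emph{visible} model it is selected afterwards. Our lower bounds allow the policy to see all of $H(t)$ once $J(t)$ is fixed. Our upper bounds hold in the hidden model and observe only the active BSs.

\subsection{Policies and Their Memory}
Fix an integer $\nu\ge1$ for the whole paper.
\begin{definition}[$b$-bit policy]
The state of a $b$-bit policy is $X(t)=(J(t-1),\bQ(t),\mathbf U(t),Z(t))$. Here $Z(t)\in\{0,1\}^b$, and $\mathbf U(t)$ is a vector of at most $\nu N$ \emph{virtual queues}. These are nonnegative integers that change by at most $N^\nu$ per slot. The decisions, and the updates of $\mathbf U$ and $Z$, are arbitrary randomized functions of $t$, $X(t)$ and the observations of the current slot. These functions may depend on the network but not on $\mu$. The initial state is fixed, with empty queues.
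\end{definition}
The $0$-bit policies include Max-Weight with hysteresis, frames or virtual queues. They also include every Markov policy on $(J(t-1),\bQ(t))$, the class considered in \cite{KAASS}, that does not know $\mu$. In the lower bounds the policy may know $\blam$.

\section{Optimization Framework}
\begin{definition}[Cost and backlog]
The \emph{cost} and the \emph{backlog} of a policy are
\[
\limsup_{t\to\infty}\frac1t\sum_{l=1}^t\EE\, C(l)
\qquad\text{and}\qquad
\limsup_{t\to\infty}\frac1t\sum_{l=1}^t\EE\bigl[\|\bQ(l)\|_1+\|\mathbf U(l)\|_1\bigr].
\]
\end{definition}
Let $\bar\cR(J)=\sum_h\mu(h)\operatorname{conv}\cR(J,h)$. The benchmark is the linear program of \cite{KAASS},
\[
C^*=\min\Bigl\{\Ca\sum_J\sigma_J|J| \;:\; \sigma\text{ a probability vector},\ \br_J\in\bar\cR(J),\ \blam\le\sum_J\sigma_J\br_J\Bigr\}.
\]
It is shown there that slow switching brings the cost arbitrarily close to $C^*$. We say that $(\mu,\blam)$ has \emph{slack} $\zeta$ if $\blam+\zeta\mathbf 1\le\br$ for some $\br\in\bar\cR([M])$.

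Fix $\delta\in(0,1)$. Below, $s$ is a positive integer and $q\ge2$ is a power of two. In the visible model we also require $q\ge\Cs/\Ca$.
\begin{definition}[$(s,q)$-instance]
An $(s,q)$-instance consists of a network with $M=sq+1$ BSs and $R=1$, an arrival law, and a finite family of channel laws. Under each law in the family, the slack is at least $\delta/(12N^2)$ and
\[
C^*\le\Ca(s+1).
\]
\end{definition}
The cost that small memory will force on such an instance is
\begin{equation}\label{eq:under}
\underline C:=\begin{cases}(1-\delta)\,\Ca\, sq&\text{in the hidden model},\\[2pt]
(1-\delta)\,(\Cs+\Ca)\,\dfrac{sq}{q+1}&\text{in the visible model}.\end{cases}
\end{equation}

\section{Policies with Unknown Statistics}
\subsection{A Fixed Channel Law}
\begin{theorem}\label{thm:static}
There is $c=c(\delta,\nu)>0$ such that, whenever $sq\le K\le2^{cs}$, there is an $(s,q)$-instance with $N=K+sq$ links and the following property. For every $b$-bit policy with $b\le cNs$, there is a law in the family under which the policy has backlog greater than $2^{cs}$ or cost at least $\underline C$.
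\end{theorem}
The load in this instance is at most $1-\delta/12$, that is, $\blam/(1-\delta/12)$ can be served. Take $q$ to be a large constant and $K=sq$. Then $N\le2M$, and in the hidden model a policy with $o(M^2)$ bits and subexponential backlog does hardly better than leaving every BS on. Taking $q\approx s$ instead, a backlog of $2^{o(\sqrt M)}$ forces a cost $\Omega(\sqrt M)$ times the optimum.

\begin{proof}[Proof Outline]
A macro BS serves $K$ users in turn. While it serves user $k$, the small cells work efficiently only in a few patterns that depend on a hidden key $x_k$. Other patterns work occasionally, and this disguises the keys. Over an exponentially long window, a policy with moderate backlog must serve almost all the users. Its state, queues included, is too small to hold their keys, and by Lemma~\ref{lem:chain} it cannot find them again in time. It must therefore keep nearly all the small cells awake or, in the visible model, keep waking new ones. The details are in Appendices~\ref{app:net} and~\ref{app:main}.
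\end{proof}

\subsection{Regime Changes}
Regime changes are explored by simulation in \cite{KAASS}. By \emph{regimes of length $\tau$} we mean that every $\tau$ slots the channel law is redrawn, uniformly and independently, from the family. Expectations include these draws.
\begin{theorem}\label{thm:regime}
There is $c=c(\delta,\nu)>0$ such that, whenever $sq\le2^{cs}$ and $1\le b\le2^{cs}$, there is an $(s,q)$-instance with $N=2sq$, $\log|\cH|\le b^{1+\delta}\poly(M)$, and the following property. Under regimes of any length $\tau\le2^{cs}$, every $b$-bit policy with finite backlog has cost at least $\underline C$.
\end{theorem}
\begin{proof}[Proof Outline]
During one regime a queue can move only a bounded distance, so it records little about the new keys however long it is. With high probability the policy finds none of them. See Appendix~\ref{app:main}.
\end{proof}

\subsection{Pairwise Interference}
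In a \emph{conflict graph} model, the feasible rate vectors are the indicators of the independent sets of a graph on the links. With \emph{ON/OFF fading}, the graph is fixed and the channel state determines which links are usable.
\begin{theorem}\label{thm:graph}
\begin{enumerate}[label=(\alph*)]
\item There is $\kappa=\kappa(\delta,\nu)$ such that, if also $K\ge M^\kappa$, Theorem~\ref{thm:static} holds for an instance with $K\le N\le3K$ links and a conflict graph that depends on the channel state.
\item For fixed $q$ there are $c',\kappa'>0$ such that, for all large $s$, there is an $(s,q)$-instance with $N\le M\log^{\kappa'}M$ links, a fixed conflict graph and ON/OFF fading, with the following property. Under regimes of any length $\tau\le2^{M/\log^{\kappa'}M}$, every policy with at most $c'M^2$ bits and finite backlog has cost at least $\underline C$.
\end{enumerate}
\end{theorem}
In these instances the load may be $1-1/\poly(M)$, and the macro BS transmits on many links at once. The proof, in Appendix~\ref{app:graph}, expresses the rate sets as circuits and the circuits as graphs.

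\subsection{Performance Guarantees with Enough Memory}
\begin{theorem}\label{thm:upper}
Let $\epsilon,\zeta\in(0,1)$ and write $\poly$ for $\poly(M,N,R,1/\epsilon,1/\zeta)$. Every network has the following two policies in the hidden model. Neither knows $\mu$ or $\blam$, and neither uses virtual queues.
\begin{enumerate}[label=(\alph*)]
\item A policy with $O(N(M+\log(N/\epsilon))+\log(R/\zeta))$ bits that, for every $(\mu,\blam)$ with slack $\zeta$, has backlog at most $\poly$ and cost at most $C^*+5\epsilon(\Cs+\Ca)M$.
\item A policy with $\poly\cdot(1+\log|\cH|)$ bits that has the same guarantees when $(\mu,\blam)$ varies over time, with $C^*$ replaced by its upper time average. The variation must be independent of the policy, preserve slack $\zeta$, and leave at least $\tau_0=\poly$ slots between changes.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Outline]
Policy (a) stores a sparse candidate solution of the linear program, and moves to the next cheapest candidate when the queues grow. Policy (b) runs the sample-average rule of \cite{NRL} in frames. See Appendix~\ref{app:upper}.
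\end{proof}
For constant $q$ and $\epsilon$, part (a) matches the memory bound of Theorem~\ref{thm:static} up to a constant factor. Part (b) shows that the regimes of Theorems~\ref{thm:regime} and~\ref{thm:graph}(b) can be tracked once $\tau\ge\tau_0$.

\subsection{Discussion}
{\em 1. Ignoring switching costs.} In the visible model, maximize $\bQ(t)\cdot\br-V\Ca|J|$ jointly over $J$ and $\br$. This $0$-bit policy has backlog $O(V)$ and an activation cost within $O(1/V)$ of the least possible, with polynomial constants \cite{Neely06}. Every switch-off follows an active slot, so its total cost is at most $1+\Cs/\Ca$ times its activation cost. By \eqref{eq:under} with large $q$ and small $\delta$, this factor cannot be improved within the limits of Theorem~\ref{thm:static}. Thus no memory is needed when the channel is visible and switching is free, and dropping either assumption creates the need for it.

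{\em 2. Computation.} The keys in Theorem~\ref{thm:static} can be found by Gaussian elimination from polynomially many stored samples, so the lower bound is not caused by a hard computation. On the other hand, the policies of Theorem~\ref{thm:upper} are not computationally efficient on general networks.

{\em 3. What must be remembered.} Policy (a) estimates nothing, and may need exponentially long to converge. For a fixed law, then, what is unavoidable is room for a solution of the linear program. It is regime changes that require room for data.

\section{A Markov Chain Driven by Hidden Keys}\label{sec:chain}
Let $P\ge2$ be a power of two and $\GG=\mathbb Z_2^{\log P}$, with characters $\chi_u$, $u\in\GG$. A \emph{table} $g=(g_i(j))_{i\in[d],j\in[F]}$ with entries in $\GG$ defines the function
\[
g(y)=\sum_{i=1}^d g_i(y_i),\qquad y\in[F]^d.
\]
Call a tuple $(y_k)$ of elements of $[F]^d$ \emph{separated} if $y_{k,i}\ne y_{k',i}$ for all $i$ and all $k\ne k'$. The \emph{keys} $x=(x_1,\dots,x_K)$ form a uniformly random separated tuple. Let $\mu_x$ be the law of $(g,\beta)$, where $g$ is uniform and $\beta_k=g(x_k)$ for $k\in[K]$.

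Consider a process $W_0,\dots,W_T$ on a set $\cW$ with $|\cW|\le2^S$, $S\ge1$. Given $x$ and $W_0$, the inputs $H_1,\dots,H_T$ are i.i.d.\ with law $\mu_x$. The state $W_t$ is drawn from a kernel $\kappa_t(\cdot\mid W_{t-1},H_t)$ that does not depend on $x$. Each state $w$ has a list $\cL(w)\subseteq[K]\times[F]^d$ of at most $P$ guesses. Let
\[
I^*=\{k:(k,x_k)\in\cL(W_t)\text{ for some }0\le t\le T\},\qquad n=d\log\frac{F}{8P(K+S)}.
\]
\begin{lemma}\label{lem:chain}
Let $0<\eta\le1/2$, and suppose that $\max\{T,K,P,1/\eta\}\le2^{n/30}$.
\begin{enumerate}[label=(\alph*)]
\item For any joint law of $W_0$ and $x$, we have $\PP[\,|I^*|>\lceil2S/n\rceil\,]\le2\eta$.
\item If $W_0$ is deterministic, then $\PP[I^*\ne\emptyset]\le2\eta$.
\end{enumerate}
\end{lemma}
Part (a) cannot be proved one key at a time. The initial state might hold the sum of the keys, and then each key is determined by the others. We use the hypercontractive inequality \cite[Thm.~10.21]{OD} in the following form. If $f$ is a linear combination of functions that each depend on at most $D$ entries of a uniform table, then
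\begin{equation}\label{eq:hyper}
\|f\|_\gamma\le((\gamma-1)P)^{D/2}\|f\|_2\qquad\text{for all }\gamma>2.
\end{equation}

\begin{proof}
The hypothesis implies $n\ge30$ and $F\ge2K$. Set $\theta=\eta/(KPT)$ and $\Lambda=(4P(K+S))^d$.

\emph{Step 1: one transition.} Fix a time, a current state, a set $I\subseteq[K]$ and the keys $x_I$. Write $\kappa(w\mid h)$ for the resulting kernel. Let $\mu_I$ be the law under which $g$ is uniform, $\beta_k=g(x_k)$ for $k\in I$, and the other $\beta_k$ are independent and uniform. Write $\EE_I$ for its expectation. The density of $\mu_x$ with respect to $\mu_I$ is
\begin{equation}\label{eq:density}
\prod_{k\notin I}\sum_{u\in\GG}\chi_u(\beta_k)\chi_u(g(x_k)).
\end{equation}
For a nonempty $\cA\subseteq[K]\setminus I$ of size $a$, a vector $u\in(\GG\setminus\{0\})^\cA$ and a separated tuple $y=(y_k)_{k\in\cA}$, define
\[
\psi_{y}(g)=\prod_{k\in\cA}\chi_{u_k}(g(y_k)),\qquad
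\phi_w(g)=\EE_I\Bigl[\kappa(w\mid H)\prod_{k\in\cA}\chi_{u_k}(\beta_k)\Bigm| g\Bigr],\qquad
\Gamma(\cA,u,y)=\sum_w|\langle\phi_w,\psi_y\rangle|.
\]
Expanding \eqref{eq:density} shows that the laws of the next state under $\mu_x$ and $\mu_I$ are at $\ell_1$ distance at most $\sum_{\cA,u}\Gamma(\cA,u,x_\cA)$. We claim that, for each $\cA$ and $u$,
\begin{equation}\label{eq:level}
\sum_y\Gamma(\cA,u,y)^2\le\Lambda^a.
\end{equation}

Since $y$ is separated, $\psi_y$ is a character that is nontrivial in exactly $D=ad$ entries of $g$. These entries determine the set $\{y_{k,i}:k\in\cA\}$ for each $i$. Hence each character arises from at most $(a!)^d\le a^D$ tuples.

Let $p_w=\EE_I\kappa(w\mid H)$, and discard the states with $p_w=0$. Let $f_w$ be the projection of $\phi_w$ onto the characters that are nontrivial in exactly $D$ entries. We have $|\phi_w|\le1$ and $\EE|\phi_w|\le p_w$. H\"older's inequality and \eqref{eq:hyper} give
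\[
\|f_w\|_2^2=\langle\phi_w,f_w\rangle\le p_w^{1-1/\gamma}((\gamma-1)P)^{D/2}\|f_w\|_2 .
\]
By Cauchy--Schwarz, $\Gamma(\cA,u,y)^2\le\sum_w\langle\phi_w,\psi_y\rangle^2/p_w$. Therefore
\[
\sum_y\Gamma(\cA,u,y)^2\le(a(\gamma-1)P)^D\sum_wp_w^{1-2/\gamma}\le(a(\gamma-1)P)^D\,2^{2S/\gamma}.
\]
With $\gamma=2+S/D$, this is at most $(4P(a+S/d))^{ad}\le\Lambda^a$, which proves \eqref{eq:level}.

Call a pair $(\cA,y)$ \emph{flagged} if $\Gamma(\cA,u,y)>\theta^{|\cA|}$ for some $u$. Also flag $(\{k\},y)$ if $k\notin I$ and $(k,y)$ is on the list of the current state. At time $T$, flag only pairs of this second kind. By \eqref{eq:level}, the number of flagged pairs of size $a$ is at most $\Xi^a$, where
\[
\Xi=2KP\Lambda/\theta^2 .
\]
The flagged pairs depend only on the time, the current state, $I$ and $x_I$. If no pair of the form $(\cA,x_\cA)$ is flagged, then the two laws of the next state are at total variation distance at most
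\begin{equation}\label{eq:tv}
\tfrac12\sum_{a\ge1}(KP\theta)^a\le\eta/T.
\end{equation}

\emph{Step 2: a simulation.} Start from $\widetilde W_0=W_0$ and $I=\emptyset$. At each time $t=0,\dots,T$, proceed as follows.
\begin{enumerate}
\item While some pair $(\cA,x_\cA)$ is flagged, take the first one in a fixed order, add $\cA$ to $I$, and recompute the flags.
\item If $t<T$, draw $\widetilde W_{t+1}$ from the law of the next state under $\mu_I$. Use a uniform variable $\omega_t$ for this, where the $\omega_t$ are independent of each other and of $(x,W_0)$.
\end{enumerate}
By \eqref{eq:tv}, the paths $W$ and $\widetilde W$ can be coupled to agree with probability at least $1-\eta$. When they agree, $I^*$ is contained in the final set $I$.

\emph{Step 3: counting.} Fix $(\omega_t)$. For each addition to $I$, record its time, its size $a$, and its position among the flagged pairs of that size. From $W_0$ and this record, we can reconstruct the entire simulation, including $x_I$, without knowing $x$.

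The sizes in a record with $|I|=m$ form a composition of $m$, so there are at most $(2(T+1)\Xi)^m$ such records. Any prescribed values of $m$ keys have probability at most $(2/F)^{dm}$. A union bound over initial states and records gives $\PP[|I|=m]\le2^S\xi^m$, where
\[
\xi=2(T+1)\Xi(2/F)^d\le8(KPT)^3\eta^{-2}2^{-n}\le2^{-n/2}.
\]
The sum over $m>\lceil2S/n\rceil$ is at most $2\cdot2^{-n/2}\le\eta$, which proves (a). If $W_0$ is deterministic, the factor $2^S$ is absent, and summing over $m\ge1$ proves (b).
\end{proof}

\section{Conclusion}
When BSs can sleep, a near-optimal controller may need far more information than queues of subexponential length can hold. We have found the worst-case order of this memory for a fixed channel law, and have shown that it grows to roughly the size of a channel state under regime changes. Our hard laws have strong correlations across links. Whether queue-based policies suffice under independent fading remains open.

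\appendices
\section{The Hard Networks}\label{app:net}
Set $\eta=\delta/12$ and $\ell=\lceil2q/\eta^2\rceil$, and let $P$ be the least power of two with $P\ge\ell/\eta$. There is one macro BS. There are also $sq$ small cells $(i,j)\in[s]\times[q]$, each with one link. The cells with a common $i$ form a \emph{cluster}. We identify $[q]$ with $\mathbb Z_2^{\log q}$.

\subsection{Patterns}
Let $\cY$ be the set of possible values of a key. Suppose that the pairs $(k,y)\in[K]\times\cY$ are written as binary strings of length at most $\eta^2s/2$, and that $q\le2^{\eta^2s/2}$. After padding with zeros, regard these strings as elements of the field with $q^s$ elements. Regard each field element as a vector in $[q]^s$. For a polynomial $\mathsf E$ over this field and a shift $\alpha\in[q]$, define the \emph{pattern}
\[
D(k,y,\alpha)=\{(i,\mathsf E(k,y)_i+\alpha):i\in[s]\}.
\]
For $J\subseteq[M]$, let
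\[
\cL(J)=\{(k,y):|J\cap D(k,y,\alpha)|>|J|/q+\eta s\text{ for some }\alpha\}.
\]
The next lemma is the standard list-recovery property of a random code.
\begin{lemma}\label{lem:code}
There is a polynomial $\mathsf E$ of degree less than $\ell$ such that $|\cL(J)|<\ell$ for every $J$.
\end{lemma}
\begin{proof}
Choose the coefficients uniformly, so that the values of $\mathsf E$ at any $\ell$ points are independent and uniform. By Hoeffding's inequality, a given pair belongs to $\cL(J)$ with probability at most $qe^{-2\eta^2s}$. The probability that some list has $\ell$ elements is therefore at most
\[
2^M\bigl(K|\cY|\,qe^{-2\eta^2s}\bigr)^\ell<2^{M-\eta^2s\ell}\le1.\qedhere
\]
\end{proof}

\subsection{Gated Networks}
Fix such an $\mathsf E$. All our instances have the following form. The channel law is indexed by keys $x_1,\dots,x_K\in\cY$. The channel state includes a random function $g:\cY\to\GG$ and the values $\beta_k=g(x_k)$. The difference $g(y)-g(y')$ is uniform whenever $y\ne y'$.

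The links of the macro BS are divided into $G$ groups. The first group consists of $K$ \emph{users}. A feasible vector uses at most one link in each group and in each cluster. We require two properties.
\begin{enumerate}[label=(P\arabic*)]
\item If a feasible vector uses user $k$ and a link in every other group, then its small cells lie in some $D(k,y,\alpha)$ with $g(y)=\beta_k$.
\item For all $k$ and $\alpha$, and every channel state that can occur, some feasible vector uses user $k$, all of $D(k,x_k,\alpha)$, and a link in every other group. When $k$ and $\alpha$ are uniform and the channel state is random, the link used in each group is uniform on that group.
\end{enumerate}
Let $\rho=1-\eta/G$. Arrivals are independent Bernoulli variables, with mean $\rho/q$ at each small cell and $\rho/m$ at each link of a group of size $m$. By (P2), time-sharing over $(k,\alpha)$ serves $\blam/\rho$ with $s+1$ active BSs. Hence $C^*\le\Ca(s+1)$, the slack is at least $\eta/N^2$, and we have an $(s,q)$-instance.

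Let $J^\circ(t)=J(t)$ in the hidden model and $J^\circ(t)=J(t-1)$ in the visible model. Given the keys, $J^\circ(t)$ is independent of $H(t)$. Call slot $t$ \emph{informed} if a packet is delivered to a user $k$ with $(k,x_k)\in\cL(J^\circ(t))$. In the next lemma the keys may be random and may be redrawn over time.

\begin{lemma}\label{lem:cost}
If the backlog is finite and the expected fraction of informed slots has upper limit at most $8\eta$, then the cost is at least $\underline C$.
\end{lemma}
\begin{proof}
Since the backlog is finite, there is a sequence of horizons $t$ along which $\EE\|\bQ(t+1)\|_1/t\to0$. We take all averages along a subsequence of it on which they converge. Each group then delivers $\rho$ packets per slot, and the small cells together deliver $\rho s$.

We exclude three kinds of slots.
\begin{enumerate}
\item Slots in which some group delivers nothing. Their fraction is at most $G(1-\rho)=\eta$.
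\item Slots in which $g(y)=\beta_k$ for some $(k,y)\in\cL(J^\circ(t))$ with $y\ne x_k$. Each slot is of this kind with probability at most $\ell/P\le\eta$.
\item Informed slots.
\end{enumerate}
In any other slot, (P1) places the transmitting small cells in a pattern $D(k,y,\alpha)$ with $(k,y)\notin\cL(J^\circ(t))$. They deliver at most
\[
|J^\circ(t)|/q+\eta s+|J(t)\setminus J^\circ(t)|
\]
packets. In an excluded slot they deliver at most $s$.

Let $a$ and $u$ be the averages of $\EE|J(t)|$ and $\EE|J(t)\setminus J^\circ(t)|$. We obtain $\rho s\le a/q+u+11\eta s$, and so
\[
a/q+u\ge(1-\delta)s .
\]
In the hidden model $u=0$, and the cost is at least $\Ca a\ge\underline C$. In the visible model, switch-ons and switch-offs have the same rate $u\le a$. Since $\Ca q\ge\Cs$, the cost is at least
\[
\Ca a+\Cs u=\frac{(\Cs+\Ca)(a+qu)+(\Ca q-\Cs)(a-u)}{q+1}\ge\underline C.\qedhere
\]
\end{proof}

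\section{Proofs of Theorems~\ref{thm:static} and~\ref{thm:regime}}\label{app:main}
\subsection{The Instance and Its Parameters}
Take $\cY=[F]^d$, with keys and channel laws $\mu_x$ as in Section~\ref{sec:chain}. Take $G=1$. In state $(g,\beta)$, the feasible sets of links are the subsets of the sets
\[
\{\text{user }k\}\cup D(k,y,\alpha)\qquad\text{with }g(y)=\beta_k .
\]
Properties (P1) and (P2) are immediate.

Let $c_1=\eta^4/64$. For Theorem~\ref{thm:static}, put $S=\lfloor c_1Ks\rfloor$. For Theorem~\ref{thm:regime}, put $K=sq$ and $S=b+\lfloor c_1Ks\rfloor$. Let $F$ be the least power of four with $F\ge(8P(K+S))^{1+\eta}$, and set
\[
d=\Bigl\lfloor\frac{\eta^2s}{4\log F}\Bigr\rfloor,\qquad T=\lceil2^{cs}/\eta^2\rceil .
\]
We use only $K\le N\le3K$, so that the calculations also apply in Appendix~\ref{app:graph}.

The hypotheses imply $cs\ge1$. The logarithms of $T$, $N$, $P$, $F$ and $1/\eta$ are thus all $O(cs)$, with constants that depend only on $\delta$ and $\nu$. For sufficiently small $c$, we conclude the following.
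\begin{enumerate}[label=(\roman*)]
\item $\eta^2s/8\le d\log F\le\eta^2s/4$, and the assumptions for Lemma~\ref{lem:code} hold.
\item $n\ge\frac{\eta}{1+\eta}\,d\log F\ge\eta^3s/16$, and the hypothesis of Lemma~\ref{lem:chain} holds.
\item $1+M+cNs+(\nu+1)N\log(1+2TN^\nu)\le\lfloor c_1Ks\rfloor$, because the left side is $O(cKs)$.
\item In Theorem~\ref{thm:static}, $\lceil2S/n\rceil\le\eta K/2+1\le\eta K$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:static}}
Suppose that the policy has backlog at most $2^{cs}$ under every $\mu_x$. Draw $x$ uniformly, once and for all. Let $B(t)=\EE[\|\bQ(t)\|_1+\|\mathbf U(t)\|_1]$. The time average of $B(t)$ has upper limit at most $2^{cs}\le\eta T$.

Consider the $T$ slots that begin at time $t_0$, and put
\[
I^\circ=\{k:(k,x_k)\in\cL(J(t))\text{ for some }t_0-1\le t<t_0+T\}.
\]
If the real and virtual queues total at most $T$ at time $t_0$, set $W_t=X(t_0+t)$. Every queue then stays at most $2TN^\nu$ throughout the window. Otherwise, let $W_t$ be a dummy state with an empty list; this has probability at most $B(t_0)/T$.

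By (iii), the process takes at most $2^S$ values. Give each state the list of its active set. Absorb the arrivals and the policy's randomization into the kernels, and send any transition that leaves the state set to the dummy state. Lemma~\ref{lem:chain}(a) and (iv) give
\[
\EE|I^\circ|/K\le3\eta+B(t_0)/T .
\]

Every informed slot in the window delivers a packet to a user in $I^\circ$. Let $A_k$ be the number of arrivals for user $k$ in the window. Its mean and variance are at most $T/K$. The expected number of informed slots is therefore at most
\[
B(t_0)+\frac TK\,\EE|I^\circ|+\sum_k\EE(A_k-T/K)^+\le2B(t_0)+3\eta T+\sqrt{KT}\le2B(t_0)+4\eta T .
\]
Averaging over $t_0$ shows that the long-run fraction of informed slots is at most $6\eta$. By Lemma~\ref{lem:cost}, the cost with random $x$ is at least $\underline C$. There are finitely many $x$, so the same holds for one of them.\qed

\subsection{Proof of Theorem~\ref{thm:regime}}
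The state at the start of a regime is independent of the new keys. Condition on this state. During the regime, each real or virtual queue stays within $TN^\nu$ of its starting value. By (iii), at most $2^S$ states can be reached.

Lemma~\ref{lem:chain}(b), with horizon $\tau\le T$, shows that with probability at least $1-2\eta$ the regime has no informed slot. Lemma~\ref{lem:cost} gives the cost bound. Finally, $\log|\cH|=(dF+K)\log P\le b^{1+\delta}\poly(M)$.\qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
We use the usual translation of constraints into independent sets \cite{FGLSS}. Random relabelling, as in garbled circuits \cite{BMR}, keeps the traffic independent of the keys. In both parts, links in the same group or the same cluster conflict.

Multiplication in a field of size $2^m$ has Boolean circuits of size $m\,\poly(\log m)$ \cite{GG}. By Horner's rule, the map
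\[
(k,y,\alpha)\mapsto(\mathsf E(k,y)_i+\alpha)_{i\in[s]}
\]
has a circuit $\mathcal C$ of size $\ell M\,\poly(\log M)$ with two-input gates. We arrange that each output bit is produced by its own gate and feeds no other gate.

\subsection{A Varying Graph}
Keep the keys and parameters of Theorem~\ref{thm:static}. Split each $y_i\in[F]$ into two halves $y_i',y_i''\in[\sqrt F]$. Introduce the following variables:
\begin{itemize}
\item the user $k\in[K]$, and one variable for each input bit of $\mathcal C$;
\item for each gate, the pair of its input values;
\item for each $i\in[d]$, two variables $(y_i',e_i)$ and $(y_i'',e_i')$ in $[\sqrt F]\times\GG$, with $e_1$ fixed at $0$.
\end{itemize}
Require that $k$, $y_i'$ and $y_i''$ agree with the corresponding input bits, and that each gate agree with the bits or gates that feed it. Require also that
\[
e_i'=e_i+g_i(y_i',y_i''),\qquad e_{i+1}=e_i',\qquad e_d'=\beta_k .
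\]
Each constraint involves two variables. The satisfying assignments correspond exactly to the triples $(k,y,\alpha)$ with $g(y)=\beta_k$.

Make each variable a group of the macro BS, with one link for each value. For every variable except the user, the correspondence between values and links is a uniform random bijection. These bijections are independent and form part of the channel state. Two links conflict if their values violate a constraint. The small cell $(i,j)$ conflicts with every value of an output gate for cluster $i$ whose output disagrees with $j$.

An independent set that meets every group is a satisfying assignment, which gives (P1). The assignment with $y=x_k$ gives (P2), and the random bijections provide the required uniformity.

Since $S\le Ks$ and $\eta<1/12$, we have $\sqrt F\le K^{0.6}\poly(M)$. The number of new links is at most $2dP\sqrt F+\poly(M)$, which is at most $K$ when $K\ge M^\kappa$. Thus $N\le3K$. The bijections are independent of $(x,g,\beta)$, so they can be absorbed into the kernels of Lemma~\ref{lem:chain}. The proof of Theorem~\ref{thm:static} now applies unchanged.\qed

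\subsection{A Fixed Graph with ON/OFF Fading}
We use the following case of Raz's theorem \cite[Thm.~1]{Raz}, which holds for nonuniform algorithms. There is $c_0>0$ such that, for uniform $x\in\mathbb Z_2^n$, an algorithm with $n^2/25$ bits of memory that reads at most $2^{c_0n}$ independent samples $(a,a\cdot x)$, with $a$ uniform, outputs $x$ with probability $O(2^{-c_0n})$.

Take $K=1$, $n=\lfloor\eta^2s/2\rfloor$ and $\cY=\mathbb Z_2^n$. Let $g:\cY\to\GG$ be a uniform linear map. Each pair $(g,\beta)$ then consists of $\log P$ parity samples. Add $O(n\log P)$ gates to $\mathcal C$ that test whether $g(y)=\beta$. Only the truth tables of these gates depend on $(g,\beta)$, and the wiring is fixed. We may assume that every gate reads two distinct wires and that every input is read.

Give each wire an independent uniform mask bit, except that the output wires of $\mathcal C$ have mask $0$. The masks are part of the channel state. Each gate is a group of eight links, indexed by the masked values of its three wires. A link is ON if the unmasked values agree with the truth table of the gate. For the last gate of the test, the unmasked output must also be $1$.

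Two links conflict if they give different values to a common wire. The small cell $(i,j)$ conflicts with the links that give an output wire for cluster $i$ a value disagreeing with $j$. The small cells and the single user are always ON, and the user has no conflicts. This graph does not depend on the channel state. For fixed $q$ it has $N\le M\log^{\kappa_0}M$ links, for some constant $\kappa_0$.

An independent set of ON links that meets every group is an accepting computation, which gives (P1). For (P2), run the circuit on $(x,\alpha)$. The three values used at each gate are jointly uniform: masked wires are made uniform by their masks, and an output bit of $\mathcal C$ is made uniform by $\alpha$.

Condition on the state at the start of a regime. Consider a learner that simulates the policy for a number of slots chosen uniformly from $\{0,\dots,\tau\}$, and then outputs a uniform element of the list of the last active set. Its memory is
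\[
b+M+(\nu+1)N\log(1+2\tau N^\nu)+O(n\log P+\log\tau).
\]
This is at most $n^2/25$ when $b\le c'M^2$, $\kappa'=\kappa_0+1$, $c'$ is small and $s$ is large. Raz's theorem shows that the regime contains an informed slot with probability at most $(\tau+1)\ell\cdot O(2^{-c_0n})\le\eta$. Lemma~\ref{lem:cost} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Scale the costs so that $(\Cs+\Ca)M=1$. Both policies use frames of $L$ slots and allocate rates by Max-Weight within the active set. For $\bz\ge0$, let
\[
w_J(\bz)=\EE\max_{\br\in\cR(J,H)}\bz\cdot\br .
\]
Put $\Phi(\bz)=\|\bz\|_2^2/2$, $D_0=NR^2L$ and $\zeta'=\epsilon\zeta$. The function $\bz\cdot\blam-w_J(\bz)$ is $R$-Lipschitz in $\ell_1$. Hence, if a frame starts with queue vector $\bz$, the conditional expected change of $\Phi(\bQ)$ in any slot $t$ of that frame is at most
\begin{equation}\label{eq:drift}
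D_0+\bz\cdot\blam-w_{J(t)}(\bz).
\end{equation}
Call a distribution $\sigma$ on active sets \emph{good} if $\sum_J\sigma_Jw_J(\bz)\ge\bz\cdot\blam+\zeta'\|\bz\|_1$ for all $\bz\ge0$. The point mass at $[M]$ is good. So is the mixture that gives weight $\epsilon$ to $[M]$ and $1-\epsilon$ to an optimal solution of the linear program. This mixture has activation cost at most $C^*+\epsilon$.

\subsection{Storing One Candidate Solution}
Let $L=\lceil1/\epsilon\rceil$ and $p=\lceil(N+1)/\epsilon\rceil$. A \emph{plan} is a distribution on at most $N+2$ active sets whose probabilities are multiples of $1/p$. There are $\Pi\le(2^M(p+1))^{N+2}$ plans. List them by increasing activation cost, with the point mass at $[M]$ last.

For fixed vectors $\br_J$, the linear program has an optimal solution supported on at most $N+1$ sets. In the mixture above, round its probabilities down and move the remainder to $[M]$. Since $w_{[M]}\ge w_J$, this gives a good plan of cost at most $C^*+2\epsilon$. The first good plan in the list, and all plans before it, cost no more than this.

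Let $Y=\|\bQ\|_2$, observed at frame boundaries, and let $Y_0=2D_0/\zeta'$. A \emph{flush} keeps all BSs on for whole frames until $Y\le Y_0$. A \emph{regular frame} draws one active set from the current plan and holds it. Each epoch starts with a flush and the first plan, and ends after $n_1$ regular frames. If $Y>Y_1$ after any earlier regular frame of the epoch, the policy flushes and advances to the next plan, or stays at the last one. The constants $n_1$ and $Y_1>Y_0$ are chosen below.

In one frame, $Y$ changes by at most $\Delta=LR\sqrt N$. Under a good plan, \eqref{eq:drift} and Jensen's inequality show that its expected change is at most $-L\zeta'/2$ whenever $Y\ge Y_0$. A flush therefore lasts at most $\varphi=2(Y_1+\Delta)/(L\zeta')$ frames in expectation.

Let $\vartheta=L\zeta'/\Delta^2$. By Hoeffding's lemma, $e^{\vartheta Y}$ is a supermartingale under a good plan while $Y\ge Y_0$. An epoch has at most $n_1$ excursions above $Y_0$ under the first good plan, and each starts below $Y_0+\Delta$. This plan therefore exceeds $Y_1$ during the epoch with probability at most
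\[
p_1=n_1e^{-\vartheta(Y_1-Y_0-\Delta)}.
\]
Set $n_1=\lceil\Pi\varphi/\epsilon\rceil$. Because $\log\Pi\le\poly$, we can choose $Y_1\le\poly$ such that $p_1(1+\varphi)\le\epsilon$.

In each epoch, the expected number of frames spent flushing or beyond the first good plan is at most $\Pi\varphi+p_1n_1(1+\varphi)\le2\epsilon n_1$. Every other frame has expected activation cost at most $C^*+2\epsilon$ per slot. Switching adds at most $1/L\le\epsilon$ per slot. The cost is thus at most $C^*+5\epsilon$.

A frame that starts with $Y>Y_1$ belongs to a flush, and there the expected change of $\Phi$ is at most $L(D_0-\zeta'Y)$. In every other frame it is at most $L(D_0+R\sqrt NY_1)$. Telescoping bounds the average of $\EE Y$ by $Y_1+(D_0+R\sqrt NY_1)/\zeta'$, so the backlog is at most $\poly$. The memory holds the index of the plan, two counters and a flag. This takes $O(\log\Pi+\log\poly)$ bits, as claimed.\qed

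\subsection{Storing Samples}
Set
\[
n_0=\lceil16R^2M/\zeta'^2\rceil,\quad L=\lceil n_0/\epsilon\rceil,\quad V=D_0/\epsilon,\quad k_0=\lceil4R/\zeta'\rceil,\quad\tau_0=(k_0+2)L .
\]
In the first $n_0$ slots of a frame, activate all BSs and store the channel states. Let $\hat w_J$ be the sample version of $w_J$, and let $\bz$ be the queue vector at the start of the frame. For the rest of the frame, use a set $\hat J$ that minimizes $V\Ca|J|-\hat w_J(\bz)$. The memory holds the samples, a counter and the bounded vector $\bQ(t)-\bz$. Exploration and switching cost at most $n_0/L\le\epsilon$ per slot.

Condition on the sequence of laws. Call a frame \emph{clean} if it lies within one regime. In a clean frame, Hoeffding's lemma and a maximum over $2^M$ sets give
\[
\EE\max_J|\hat w_J(\bz)-w_J(\bz)|\le R\|\bz\|_1\sqrt{M/n_0}\le\zeta'\|\bz\|_1/4 .
\]
Let $\Delta\Phi$ be the change of $\Phi$ over the frame. Compare $\hat J$ with the good mixture, and apply \eqref{eq:drift}, using $w_{[M]}\ge w_{\hat J}$ in the exploration slots. Given $\bz$, this yields
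\[
\EE\bigl[\Delta\Phi/L+V\Ca|\hat J|\bigr]\le V(C^*+2\epsilon)-\zeta'\|\bz\|_1/2 .
\]
In a frame that is not clean, the left side is at most $D_0+V+R\|\bz\|_1$. Such a frame is immediately preceded by $k_0$ clean frames. If their starting vectors are $\bz_1,\dots,\bz_{k_0}$, then
\[
R\|\bz\|_1\le\frac{\zeta'}4\sum_{i=1}^{k_0}\|\bz_i\|_1+k_0D_0 .
\]
At most a fraction $1/k_0\le\epsilon$ of the frames are not clean. Summing over the first $m$ frames therefore gives
\[
V\sum_{\text{all}}\EE\,\Ca|\hat J|+\frac{\zeta'}4\sum_{\text{clean}}\EE\|\bz\|_1\le V\sum_{\text{clean}}C^*+4\epsilon Vm .
\]
The first term gives the cost bound, once the exploration and switching costs are added. The second term gives polynomial backlog, since $C^*\le1$ and the queues change by at most $LNR$ in total over a frame.\qed

\end{document}
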